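# Universal Minkowski Classes of Polytopes of Optimal Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Houska, Müller and Villanueva showed that a single class of configuration-constrained polytopes can approximate all compact convex subsets of $\mathbb R^d$ to any given relative accuracy $\epsilon$. This paper determines how large such a class must be. In every fixed dimension $d\ge2$, the smallest possible number of facets of its template is of order $\epsilon^{-(d-1)^2}$. The same holds for the number of vertices and for every other face number. The upper bound is attained by an explicit zonotope with $O(\epsilon^{-(d-1)})$ generators. The lower bound applies to arbitrary templates, even if only line segments have to be approximated. As an application, we find the optimal size of reusable templates for robust control invariant sets.

**Keywords:** Polytopic Control, Convex Approximation, Zonotopes, Convex Optimization

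## 1. Introduction

Many problems in set-theoretic control ask for a polytope that satisfies conditions on both its facets and its vertices. Such problems become convex if the polytope is required to follow the facet–vertex incidences of a fixed template, because its vertices then depend linearly on its facet offsets [17]. The resulting program has one offset per facet of the template and one group of constraints per vertex. Its size is therefore governed by the face numbers of the template.

Houska, Müller and Villanueva [12, Thm. 1] recently proved that universal templates exist: for every $d$ and $\epsilon>0$, one template suffices to approximate all compact convex subsets of $\mathbb R^d$ with relative error $\epsilon$. Their proof uses compactness, and their theorem gives no relation between accuracy and size. This leaves open what universality costs.

The purpose of this paper is to determine this cost up to factors that depend only on $d$. The optimal size is
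$$\Theta_d\big(\epsilon^{-(d-1)^2}\big).$$

### 1.1 Background and Related Work

If the approximating polytope may be chosen freely, then $O(\epsilon^{-(d-1)/2})$ facets or vertices suffice [9, 6]. Arya, Arya, da Fonseca and Mount [1] obtained the same bound for the total number of faces. If the facet normals are fixed in advance, but the incidences are not, then $O(\epsilon^{-(d-1)})$ normals suffice; see Rieger [15]. A vertex counterpart is developed in [16]. These families do not in general provide a joint linear parameterization of facets and vertices.

Fixing the incidences amounts to fixing a normal fan, as in McMullen's theory of type cones [13]. A related restriction arises for convex piecewise linear finite elements. Choné and Le Meur [7] showed that these fail to approximate all convex functions on regular meshes, however fine; see also [14].

The best estimate that we can extract from the literature combines [15] with [12, Sec. 4.4]. There, the configuration enclosure of a matrix with $n$ rows is shown to have $O(n^{(d-1)^2})$ rows. This yields universal templates with $O(\epsilon^{-(d-1)^3})$ facets, which has the right order for $d=2$. Rounding to a cubic grid gives $O(\epsilon^{-d(d-1)})$; see Section 3.1. For $d=3$ these exponents are $8$ and $6$, whereas the true exponent is $4$. We know of no earlier quantitative lower bound that uses the configuration constraint.

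### 1.2 Contributions and Scope

The main result is Theorem 1, which gives matching upper and lower bounds. It rests on two further results.

- Theorem 2 provides one explicit set of $O(\epsilon^{-(d-1)})$ vectors, independent of the set to be approximated, that can supply all edge directions of an $\epsilon$-approximation of every compact convex set.
- Theorem 3 shows that, for any universal template, most of the unit sphere is covered by normal cones of diameter at most about $\epsilon^{d-1}$.

Several ingredients come from earlier work. Placing points in layers of summable thickness, according to the volume of their Macbeath regions, is an idea of [1]. Families of rectangular lattices were used by Bambah and Woods [3] to pierce convex sets, and Lemma 3 is a form of Babai's rounding procedure [2]. The passage from edge directions to a zonotope is standard [11]. The lower bound uses a second-moment argument in the spirit of Córdoba [8]; its combinatorial model is Beck's theorem on the lines spanned by a point set [4].

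The dependence of the constants on $d$ is not optimized, and the constant in the lower bound is not made explicit.

### 1.3 Notation

The family of nonempty compact convex subsets of $\mathbb R^d$ is $\mathfrak C^d$, the Euclidean unit ball is $\mathbb B$, and the Hausdorff distance is $d_{\rm H}$. The support function of $\mathbb Y\in\mathfrak C^d$ is $h_{\mathbb Y}(p)=\max_{x\in\mathbb Y}p\cdot x$. The norm $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices. The all-ones vector is $\mathbf 1$. Constants $c,C>0$ depend only on $d$ and may change from line to line.

A family $\mathfrak X\subseteq\mathfrak C^d$ is *$\epsilon$-dense* if every $\mathbb Y\in\mathfrak C^d$ admits $\mathbb Q\in\mathfrak X$ with $d_{\rm H}(\mathbb Q,\mathbb Y)\le\epsilon\operatorname{diam}(\mathbb Y)$. It *approximates segments with accuracy $\epsilon$* if this holds for the segments $\mathbb Y=[-u,u]$, $\|u\|=1$.

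## 2. Polytopes

### 2.1 Configuration-Constrained Polytopes

We follow the notation of [12]. Let $\mathbb A(n,d)$ be the set of $n\times d$ matrices whose rows are nonzero, point in distinct directions, and positively span $\mathbb R^d$. For $A\in\mathbb A(n,d)$, put $\mathbb P(A,b)=\{x: Ax\le b\}$. We call $\mathbb P(A,b)$ a *template* if each of its $n$ inequalities is tight at some point of it.

**Definition 1.** The configuration cone $\mathbb K(A,b)$ of a template consists of all $b'\in\mathbb R^n$ with the following property. Whenever a set of inequalities is simultaneously tight at a point of $\mathbb P(A,b)$, the inequalities with the same indices are simultaneously tight at a point of $\mathbb P(A,b')$. The associated class is
$$\mathfrak P(A,b)=\{\mathbb P(A,b'): b'\in\mathbb K(A,b)\}.$$

This is a Minkowski class [12, Lem. 1]: it is closed under limits, Minkowski sums and nonnegative scaling.

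### 2.2 Normal Cones and Edge Directions

The normal cones at the vertices of a template will be called its *vertex cones*. They have nonempty interior and cover $\mathbb R^d$. Each is generated by the rows of $A$ that are tight at the corresponding vertex. The next two lemmas are standard [13, 11]; we include their short proofs.

**Lemma 1.** *A set $\mathbb Q\in\mathfrak C^d$ belongs to $\mathfrak P(A,b)$ if and only if $h_{\mathbb Q}$ is linear on every vertex cone of $\mathbb P(A,b)$.*

*Proof.* Let $\mathbb Q=\mathbb P(A,b')$ with $b'\in\mathbb K(A,b)$, and let a vertex cone be generated by the rows $A_i$, $i\in I$. Some $x\in\mathbb Q$ satisfies $A_ix=b_i'$ for all $i\in I$. Hence $h_{\mathbb Q}(p)=p\cdot x$ on this cone.

Conversely, suppose that $h_{\mathbb Q}$ is linear on every vertex cone, and put $b_i'=h_{\mathbb Q}(A_i)$. On each cone, the gradient of $h_{\mathbb Q}$ is a point $x\in\mathbb Q$ with $A_ix=b_i'$ for all $i\in I$. Every nonempty face of the template contains a vertex, so $b'\in\mathbb K(A,b)$. Clearly $\mathbb Q\subseteq\mathbb P(A,b')$. If $y\in\mathbb P(A,b')$ and $p=\sum_{i\in I}\lambda_iA_i$ with $\lambda_i\ge0$, then $p\cdot y\le\sum_i\lambda_ib_i'=h_{\mathbb Q}(p)$. The cones cover $\mathbb R^d$, so $y\in\mathbb Q$. $\square$

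**Lemma 2.** *Let $D$ be a set of $N$ nonzero vectors spanning $\mathbb R^d$. Write the zonotope $\sum_{v\in D}[-v,v]$ as $\mathbb P(A,\mathbf 1)$, with one row per facet. This template has at most $CN^{d-1}$ faces. Its class $\mathfrak P(A,\mathbf 1)$ contains every polytope whose edges are all parallel to vectors in $D$.*

*Proof.* The normal fan of the zonotope is the arrangement of the hyperplanes $v^\perp$, $v\in D$. Each nonzero cone of the arrangement meets one of the $2d$ hyperplanes $x_i=\pm1$. An arrangement of $N$ hyperplanes in $\mathbb R^{d-1}$ has at most $CN^{d-1}$ faces [10, Ch. 1], which proves the first claim.

Let $\mathbb Q$ be a polytope as in the statement. If $p$ lies in an open chamber of the arrangement, then the face of $\mathbb Q$ exposed by $p$ contains no edge and is therefore a vertex. This vertex is locally constant in $p$, hence constant on the chamber. Now apply Lemma 1. $\square$

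## 3. Optimal Templates

Our main result is the following.

**Theorem 1.** *For every $d\ge2$ there are constants $c_d,C_d>0$ with the following properties.*

**(a)** *For every $\epsilon\in(0,1]$ there is a matrix $A\in\mathbb A(n,d)$ with $n\le C_d\,\epsilon^{-(d-1)^2}$ such that $\mathfrak P(A,\mathbf 1)$ is $\epsilon$-dense. More precisely, every $\mathbb Y\in\mathfrak C^d$ admits $\mathbb Q\in\mathfrak P(A,\mathbf 1)$ with*
$$\mathbb Y\subseteq\mathbb Q\subseteq\mathbb Y+\epsilon\operatorname{diam}(\mathbb Y)\,\mathbb B .$$
*The template is a zonotope with at most $C_d\,\epsilon^{-(d-1)}$ generators and at most $C_d\,\epsilon^{-(d-1)^2}$ faces in total.*

**(b)** *Let $0<\epsilon\le c_d$, and suppose that a class $\mathfrak P(A,b)$ approximates segments with accuracy $\epsilon$. Then $\mathbb P(A,b)$ has dimension $d$ and has at least $c_d\,\epsilon^{-(d-1)^2}$ faces of each dimension $0,1,\dots,d-1$. In particular, $A$ has at least this many rows.*

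Part (a) is proved in Section 4.3 and part (b) in Section 5.4. By Lemma 2 and part (b), the number of generators in part (a) is also of optimal order.

### 3.1 Outline of the Main Technical Ideas

Rounding a set of unit diameter to the grid $\epsilon\mathbb Z^d$ produces edges from a list of $O(\epsilon^{-d})$ vectors. By Lemma 2, this gives templates of size $O(\epsilon^{-d(d-1)})$. To shorten the list by a factor of $\epsilon$, we round different parts of the boundary to different rectangular lattices, which are coarse where the boundary is flat. A layering rule forces both endpoints of every edge into a common coarse lattice.

For the lower bound, we average approximations of segments in many separated directions. The average belongs to the class, so its support function is linear on the vertex cones. Nevertheless, we show that this function looks like the support function of a ball at all scales much larger than $\epsilon^{d-1}$. Most vertex cones must then be correspondingly small.

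## 4. Layered Lattice Rounding

In this section, sets are scaled so that the permitted error is a constant and the diameter is about $2^L$, where $L\ge1$ is an integer. We fix
$$R=25d^2,\qquad \alpha=\frac1{8d^2}.$$

### 4.1 Rectangular Lattices and the Direction Set

For $k\in\mathbb Z^d$, let $\Lambda_k=2^{k_1}\mathbb Z\times\dots\times2^{k_d}\mathbb Z$. For $\mathbb M\in\mathfrak C^d$ with $\mathbb M=-\mathbb M$, define
$$a_i(\mathbb M)=\max\{z_i:\ z\in\mathbb M,\ z_1=\dots=z_{i-1}=0\}.$$
These quantities are monotone under inclusion and positively homogeneous.

**Lemma 3.** *If $a_i(\mathbb M)\ge2^{k_i}$ for all $i$, then every translate of $\frac d2\mathbb M$ meets $\Lambda_k$.*

*Proof.* Start at the center of the translate. For $i=1,\dots,d$ in turn, add a vector of $\frac12\mathbb M$ whose first $i-1$ coordinates vanish and which moves the $i$-th coordinate into $2^{k_i}\mathbb Z$. Such a vector exists by symmetry and convexity. $\square$

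For $\ell\in\{0,\dots,L\}^d$, put
$$t(\ell)=(L-\ell_1)+\ell_2+\dots+\ell_d,\qquad q(\ell)=\Big\lfloor 2d\log_2\!\big(2R(d+1)^2\big)+\frac{t(\ell)}{4d}\Big\rfloor .$$
Note that $|\mathbf 1\cdot\ell-L|\le t(\ell)$. Define
$$D_\ell=\Big\{v\in2^{-q(\ell)}\Lambda_\ell:\ |v_1|\le2^{\ell_1+1},\ \ |v_2|\le2^{\ell_1+\ell_2+3},\ \ \max_i|v_i|\le2^L\Big\},$$
and let $D(L)=\bigcup_\ell D_\ell\setminus\{0\}$. This set contains the coordinate vectors.

**Lemma 4.** *The set $D(L)$ has at most $C\,2^{(d-1)L}$ elements.*

*Proof.* Fix $\ell$ and write $q=q(\ell)$, $t=t(\ell)$. There are at most $C2^q$ choices for $v_1$, and at most $C2^{q+L-\ell_i}$ choices for $v_i$ when $i\ge3$. The number of choices for $v_2$ is at most
$$C2^q\min\{2^{\ell_1},2^{L-\ell_2}\}\le C2^{\,q+L-(L-\ell_1+\ell_2)/2}.$$
Since $2^{dq}\le C2^{t/4}$, we obtain
$$|D_\ell|\le C2^{dq}\,2^{(d-1)L-t/2}\le C2^{(d-1)L-t/4}.$$
Finally, $\sum_\ell2^{-t(\ell)/4}\le(1-2^{-1/4})^{-d}$. $\square$

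### 4.2 The Rounding Procedure

**Theorem 2.** *Let $\mathbb Y\in\mathfrak C^d$ satisfy $\operatorname{diam}(\mathbb Y)+2R\le2^L$. Then there is a polytope $\mathbb Q$ with $\mathbb Y\subseteq\mathbb Q\subseteq\mathbb Y+R\,\mathbb B$ such that $x-y\in D(L)$ for every edge $[x,y]$ of $\mathbb Q$.*

*Proof. Step 1: construction.* For integers $s\ge0$, define the increasing radii
$$R_s=\sqrt d+\sum_{j=0}^{s-1}2^{-\alpha|j-L|}.$$
They satisfy $R_s\le\sqrt d+1+2/(\alpha\ln2)\le R-2$. Put $\mathbb Y^+=\mathbb Y+R\,\mathbb B$. For $x\in\mathbb Y^+$, let
$$\mathbb M(x)=(\mathbb Y^+-x)\cap(x-\mathbb Y^+)$$
be the Macbeath region of $x$, centered at the origin. Call a pair $(x,k)\in\mathbb R^d\times\mathbb Z^d$ *admissible* if
$$\mathbf 1\cdot k\ge0,\qquad x\in\Lambda_k,\qquad \operatorname{dist}(x,\mathbb Y)\le R_{\mathbf 1\cdot k},\qquad a_i(\mathbb M(x))\ge2^{k_i}\ \text{ for all }i.$$
The last condition forces $k_i\le L$. Together with $\mathbf 1\cdot k\ge0$, this leaves finitely many $k$, and hence finitely many admissible pairs. Let $\mathbb Q$ be the convex hull of the points $x$ that occur in admissible pairs.

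If $x\in\mathbb Z^d$ and $\operatorname{dist}(x,\mathbb Y)\le\sqrt d$, then $\mathbb M(x)\supseteq\mathbb B$, so $(x,0)$ is admissible. Each point of $\mathbb Y$ lies in a unit lattice cube whose vertices are all of this kind. Consequently,
$$\mathbb Y\subseteq\mathbb Q\subseteq\mathbb Y+(R-2)\mathbb B. \tag{1}$$

*Step 2: the cap above an edge.* Let $[x,y]$ be an edge of $\mathbb Q$, exposed by a unit vector $p$. Put
$$\Omega=\{z\in\mathbb Y^+:\ p\cdot z\ge h_{\mathbb Q}(p)\},\qquad \mathbb W=\Omega-\Omega .$$
The cap $\Omega$ contains $x$ and $y$. By (1), it also contains the unit ball centered at $y_0+(R-1)p$, where $y_0$ maximizes $p$ over $\mathbb Y$. Hence $\mathbb B\subseteq\mathbb W\subseteq2^L\mathbb B$, and
$$\ell_i:=\lfloor\log_2a_i(\mathbb W)\rfloor\in\{0,\dots,L\}.$$

Choose $k$ such that $(x,k)$ is admissible, and put $s=\mathbf 1\cdot k$. If $z\in\mathbb M(x)$ and $p\cdot z\ge0$, then $x+z\in\Omega$, so $z\in\mathbb W$. By symmetry, $\mathbb M(x)\subseteq\mathbb W$. Therefore
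$$k_i\le\ell_i\quad\text{for all }i. \tag{2}$$

*Step 3: the endpoints lie in a coarse lattice.* Put
$$\lambda=2^{-\alpha|s-L|}/R,\qquad \Omega'=(1-\lambda)x+\lambda\Omega\subseteq\Omega .$$
The distance to $\mathbb Y$ is a convex function. On $\Omega'$ it is thus at most $R_s+\lambda R=R_{s+1}$.

The centroid $g$ of a convex body $\Omega$ satisfies $-(\Omega-g)\subseteq d(\Omega-g)$; see [5, §34]. It follows that $g+\frac1{d+1}\mathbb W\subseteq\Omega$. Let $j=\lceil\log_2((d+1)^2/\lambda)\rceil$ and $\mathbb M=2^{-j}\mathbb W$. Then $\Omega'$ contains a translate of $(d+1)\mathbb M$.

Apply Lemma 3 with $k'=\ell-j\mathbf 1$. It gives a point $z\in\Lambda_{k'}$ with $z+\mathbb M\subseteq\Omega'$. In particular,
$$\operatorname{dist}(z,\mathbb Y)\le R_{s+1},\qquad a_i(\mathbb M(z))\ge a_i(\mathbb M)\ge2^{k_i'} .$$
If $\mathbf 1\cdot k'\ge s+1$, then $(z,k')$ is admissible, so $z\in\mathbb Q$. This is impossible, because $z$ is an interior point of $\Omega$ and therefore $p\cdot z>h_{\mathbb Q}(p)$.

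Hence $\mathbf 1\cdot k'\le s$. For the nonnegative integer $\Delta=\mathbf 1\cdot\ell-s$, this means
$$\Delta\le dj\le d\log_2\!\big(2R(d+1)^2\big)+d\alpha|s-L| .$$
Since $|s-L|\le t(\ell)+\Delta$ and $d\alpha\le\frac12$, we conclude that $\Delta\le q(\ell)$. By (2), each difference $\ell_i-k_i$ is at most $\Delta$. Thus $x\in2^{-q(\ell)}\Lambda_\ell$. The vector $\ell$ depends only on the cap, so the same argument gives $y\in2^{-q(\ell)}\Lambda_\ell$.

*Step 4: the edge vector.* The vector $v=x-y$ lies in $\mathbb W\cap2^{-q(\ell)}\Lambda_\ell$. Hence $|v_1|\le a_1(\mathbb W)<2^{\ell_1+1}$ and $|v_i|\le2^L$ for all $i$. Since $e_1\in\mathbb W$, the vector $v-v_1e_1$ lies in $(1+|v_1|)\mathbb W$, and its first coordinate vanishes. Therefore
$$|v_2|\le(1+|v_1|)\,a_2(\mathbb W)\le2a_1(\mathbb W)\,a_2(\mathbb W)<2^{\ell_1+\ell_2+3}.$$
Thus $v\in D_\ell$. $\square$

### 4.3 Proof of Theorem 1(a)

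Let $L=\lceil\log_2(3R/\epsilon)\rceil$, and let $\mathbb P(A,\mathbf 1)$ be the zonotope generated by $D(L)$. Lemmas 2 and 4 give the stated bounds on its generators and faces. Singletons belong to the class by Lemma 1. Any other $\mathbb Y\in\mathfrak C^d$ can be scaled to have diameter $R/\epsilon$. Theorem 2 then provides an outer approximation with error at most $R=\epsilon\operatorname{diam}(\mathbb Y)$. Scaling back preserves its edge directions, so Lemma 2 places it in $\mathfrak P(A,\mathbf 1)$. $\square$

## 5. Averages of Thin Polytopes

The lower bound is a consequence of the following statement on the size of vertex cones. Put $m=d-1$, and let $\sigma$ be the uniform probability measure on the unit sphere.

**Theorem 3.** *Let $d\ge3$. Consider a sequence of templates whose classes approximate segments with accuracies $\epsilon_j\to0$. If $r_j/\epsilon_j^{m}\to\infty$, then the part of the sphere covered by vertex cones of angular diameter at most $2r_j$ has $\sigma$-measure tending to $1$.*

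In Sections 5.1–5.3 we assume $d\ge3$ and drop the index $j$. All limits refer to $j\to\infty$, and all estimates are uniform in the directions $u,v$.

### 5.1 Averaging and Smoothing

Let $\delta$ be a sequence with $\delta\le\epsilon$ and $\delta/\epsilon^m\to\infty$. Put
$$\theta=(\epsilon\,\delta^{1/m})^{1/2},\qquad\beta=\epsilon^{1/4}\theta^{3/4}.$$
Then
$$\theta\to0,\qquad\epsilon/\theta\to0,\qquad\theta^m/\delta\to0,\qquad\beta/\theta\to0. \tag{3}$$

For unit vectors, $s_{uv}=\sqrt{1-(u\cdot v)^2}$ defines a metric on the set of lines through the origin. Choose a maximal set $U$ of unit vectors with $s_{uv}\ge\theta$ for distinct $u,v\in U$. Let $w_u$ be the $\sigma$-measure of the Voronoi cell of $u$ in this metric. The cells have radius at most $\theta$. Hence
$$\sum_uw_u=1,\qquad w_u\le C\theta^m,\qquad\sum_{v:\,s_{uv}\le t}w_v\le Ct^m\quad(t\ge\theta). \tag{4}$$
Moreover, weighted sums over $U$ converge to $\sigma$-integrals for continuous even functions, and likewise for double sums.

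For $u\in U$, choose a member $\mathbb Q_u$ of the class with $d_{\rm H}(\mathbb Q_u,[-u,u])\le2\epsilon$. Fix a smooth even probability density $\phi$ supported in $\mathbb B$, and put $\phi_\delta=\delta^{-d}\phi(\cdot/\delta)$. Define
$$f_u=h_{\mathbb Q_u}*\phi_\delta,\qquad H_u=\nabla^2f_u,\qquad F=\sum_uw_uf_u .$$
Each $f_u$ is smooth and convex, its derivatives of every positive order are bounded, and
$$\big|f_u(x)-|u\cdot x|\big|\le3\epsilon(1+\|x\|),\qquad\nabla f_u\in[-u,u]+2\epsilon\mathbb B,\qquad\|H_u\|\le C/\delta. \tag{5}$$

Split the trace of $H_u$ into the nonnegative parts
$$\rho_u=u^\top H_uu,\qquad\tau_u=\operatorname{tr}H_u-\rho_u .$$
Let $\tilde\rho_u=\rho_u$ where $\tau_u\le\beta^2\rho_u$, and $\tilde\rho_u=0$ elsewhere. Finally, let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$.

**Lemma 5.** *We have $\int\rho_u\,d\gamma\le C$ and $\int\|H_u-\tilde\rho_uuu^\top\|\,d\gamma\to0$.*

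*Proof.* Integration by parts gives $\int\rho_u\,d\gamma=\int(u\cdot x)(u\cdot\nabla f_u)\,d\gamma\le C$.

Write $x=y+tu$ with $y\perp u$. By (5), the component of $\nabla f_u$ orthogonal to $u$ has norm at most $2\epsilon$. Integration by parts in $y$ shows that the Gaussian integral of $\tau_u$ over $y$ is at most $C\epsilon$ for each fixed $t$. Thus
$$\int\tau_u\,d\gamma\le C\epsilon,\qquad\int_{|u\cdot x|\le\theta}\tau_u\,d\gamma\le C\epsilon\theta .$$

For fixed $y$, the convex function $\varphi(t)=f_u(y+tu)$ satisfies $\varphi'\le1+2\epsilon$ and
$$\varphi'(\theta)\ge\frac{\varphi(\theta)-\varphi(0)}\theta\ge1-\frac{C\epsilon(1+\|y\|)}\theta .$$
Hence $\int_\theta^\infty\varphi''\,dt\le C\epsilon(1+\|y\|)/\theta$. The same estimate holds on $(-\infty,-\theta]$, so
$$\int_{|u\cdot x|>\theta}\rho_u\,d\gamma\le C\epsilon/\theta .$$

Since $\rho_u-\tilde\rho_u\le\min\{\rho_u,\tau_u/\beta^2\}$, it follows that
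$$\int(\rho_u-\tilde\rho_u)\,d\gamma\le C\frac\epsilon\theta+C\frac{\epsilon\theta}{\beta^2}\le C\sqrt{\epsilon/\theta}\to0 .$$
Finally, $H_u$ is positive semidefinite, so $\|H_u-\rho_uuu^\top\|\le\tau_u+2\sqrt{\rho_u\tau_u}$. By the Cauchy–Schwarz inequality, the integral of the right-hand side is at most $C\sqrt\epsilon$. $\square$

**Lemma 6.** *For distinct $u,v\in U$,*
$$\int\tilde\rho_u\tilde\rho_v\,d\gamma\le(1+o(1))\left(\frac2{\pi s_{uv}}+\frac{C\sqrt\epsilon}{s_{uv}^2}\right).$$

*Proof.* Put $J=\operatorname{tr}H_u\operatorname{tr}H_v-\operatorname{tr}(H_uH_v)$. We bound $J$ from below pointwise and then evaluate its integral.

At a fixed point, write $H_u=\sum_i\xi_i\xi_i^\top$ and $H_v=\sum_l\zeta_l\zeta_l^\top$. Then $J=\sum_{i,l}\|\xi_i\wedge\zeta_l\|^2\ge0$. Decompose each $\xi_i$ along $u$ and $u^\perp$, and each $\zeta_l$ along $v$ and $v^\perp$. The triangle inequality in $\ell^2$ gives
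$$\sqrt J\ge s_{uv}\sqrt{\rho_u\rho_v}-\sqrt{\rho_u\tau_v}-\sqrt{\tau_u\rho_v}-\sqrt{\tau_u\tau_v}.$$
Since $s_{uv}\ge\theta$ and $\beta/\theta\to0$, we obtain everywhere
$$J\ge(s_{uv}-3\beta)^2\,\tilde\rho_u\tilde\rho_v\ge(1-o(1))\,s_{uv}^2\,\tilde\rho_u\tilde\rho_v . \tag{6}$$

Direct differentiation shows that
$$J=\sum_{i,l}\partial_i\partial_l(\partial_if_u\,\partial_lf_v)-\sum_i\partial_i^2(\nabla f_u\cdot\nabla f_v).$$
Integrating by parts twice yields
$$\int J\,d\gamma=\int\Big[(x\cdot\nabla f_u)(x\cdot\nabla f_v)-(\|x\|^2-d+1)\,\nabla f_u\cdot\nabla f_v\Big]d\gamma. \tag{7}$$

We may replace $\nabla f_u$ in (7) by $\operatorname{sgn}(u\cdot x)\,u$, and likewise for $v$, at a cost of $O(\sqrt\epsilon)$. Indeed, if $|u\cdot x|>\sqrt\epsilon$, then $z\mapsto f_u(z)-|u\cdot z|$ is convex on $x+\sqrt\epsilon\,\mathbb B$. By (5), its absolute value there is at most $C\epsilon(1+\|x\|)$. Its gradient at $x$ therefore has norm at most $C\sqrt\epsilon(1+\|x\|)$. On the remaining slab the gradients are bounded, and the slab has $(1+\|x\|^2)\gamma$-measure $O(\sqrt\epsilon)$.

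With $\omega=u\cdot v$, the standard formulas for a Gaussian pair are
$$\int|u\cdot x|\,|v\cdot x|\,d\gamma=\frac2\pi(s_{uv}+\omega\arcsin\omega),\qquad\int\operatorname{sgn}(u\cdot x)\operatorname{sgn}(v\cdot x)\,d\gamma=\frac2\pi\arcsin\omega .$$
The signs are independent of $\|x\|$, and $\|x\|^2-d+1$ has mean $1$. Hence (7) equals $\frac2\pi s_{uv}+O(\sqrt\epsilon)$. Combining this with (6) proves the lemma. $\square$

### 5.2 Convergence of the Hessians

Let $\kappa=\int|u_1|\,d\sigma(u)$. The Hessian of $\kappa\|x\|$, the support function of a ball, is
$$\Gamma(x)=\frac\kappa{\|x\|}\left(I-\frac{xx^\top}{\|x\|^2}\right).$$

**Proposition 1.** *We have $\int\|\nabla^2F-\Gamma\|\,d\gamma\to0$.*

*Proof.* Put $G=\sum_uw_u\tilde\rho_uuu^\top$. By Lemma 5, $\nabla^2F-G\to0$ in $L^1(\gamma)$. By (5), $F\to\kappa\|x\|$ locally uniformly. Hence $G\to\Gamma$ in the sense of distributions. We claim that
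$$\limsup\int\|G\|^2d\gamma\le\int\|\Gamma\|^2d\gamma<\infty. \tag{8}$$
Given (8), $G$ converges to $\Gamma$ weakly in $L^2(\gamma)$, and the bound on the norms makes this convergence strong. The proposition then follows.

To prove (8), expand
$$\int\|G\|^2d\gamma=\sum_{u,v}w_uw_v(u\cdot v)^2\int\tilde\rho_u\tilde\rho_v\,d\gamma .$$
By (4), (5) and Lemma 5, the diagonal terms contribute at most $C\theta^m/\delta$, which tends to zero by (3).

Since $m\ge2$, dyadic summation of (4) gives, for $t>0$,
$$\sum_{v\ne u}\frac{w_v}{s_{uv}^2}\le C\log\frac1\theta,\qquad\sum_{v:\,0<s_{uv}\le t}\frac{w_v}{s_{uv}}\le Ct .$$
The first bound shows that the error terms of Lemma 6 contribute $O(\sqrt\epsilon\log(1/\epsilon))\to0$. The second lets us replace $s_{uv}$ by $\max\{s_{uv},t\}$ in the main term at a cost of $Ct$. We pass to the limit in the resulting continuous kernel and then let $t\to0$. This gives
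$$\limsup\int\|G\|^2d\gamma\le\frac2\pi\iint\frac{(u\cdot v)^2}{s_{uv}}\,d\sigma(u)\,d\sigma(v). \tag{9}$$

Write $I_k=\int_0^\pi\sin^kt\,dt$. The angle between two random unit vectors has density $\sin^{d-2}t/I_{d-2}$. We use
$$I_{d-1}=\frac{d-2}{d-1}I_{d-3},\qquad I_{d-3}I_{d-2}=\frac{2\pi}{d-2},\qquad\kappa=\frac2{(d-1)I_{d-2}} .$$
The right-hand side of (9) is therefore
$$\frac2\pi\cdot\frac{I_{d-3}-I_{d-1}}{I_{d-2}}=\frac4{(d-1)(d-2)I_{d-2}^2}=\kappa^2\,\frac{d-1}{d-2}.$$
This equals $\int\|\Gamma\|^2d\gamma$, because $\|\Gamma\|^2=\kappa^2(d-1)/\|x\|^2$ and $\int\|x\|^{-2}d\gamma=1/(d-2)$. $\square$

### 5.3 From Hessians to Vertex Cones

The next lemma shows that smoothing cannot hide a segment on which a convex function is flat.

**Lemma 7.** *There are constants $\eta\in(0,\frac12]$ and $c_0>0$, depending only on $d$, with the following property. Let $h\ge0$ be a convex function on $\mathbb R^d$ that vanishes on a segment $[x,x+re]$, where $\|e\|=1$ and $r>0$. Let $T$ be a symmetric matrix with $e^\top Te\ge\kappa/2$ and $\operatorname{tr}T\le d\kappa$. Then*
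$$\int_{x+4r\mathbb B}\|\nabla^2(h*\phi_{\eta r})-T\|\,dz\ge c_0r^d .$$

*Proof.* Replacing $h$ by $r^{-2}h(x+r\,\cdot)$, we may assume $x=0$ and $r=1$. Put $f=h*\phi_\eta$ and $S=\max_{2\mathbb B}h$. Denote the integral by $E$; we may assume $E\le1$.

By convexity, $h\le tS$ within distance $t\le1$ of $[0,e]$. Hence
$$0\le f\le2\eta S\quad\text{on }[0,e]+\eta\mathbb B. \tag{10}$$
A subgradient at a maximizer shows that $h\ge S$ on a half-space that meets $2\mathbb B$. This half-space contains at least a fraction $c_1=c_1(d)>0$ of the sphere $\Sigma$ of radius $4$. Also, $f\ge h$ by Jensen's inequality. The divergence theorem and convexity give
$$\int_{4\mathbb B}\operatorname{tr}\nabla^2f\ge\frac14\int_\Sigma\big(f-f(0)\big)\ge\frac14|\Sigma|(c_1-2\eta)S .$$
The left-hand side is at most $d\kappa\operatorname{vol}(4\mathbb B)+\sqrt d$. Thus, if $\eta\le c_1/4$, then $S\le C_1$ for a constant $C_1$ depending only on $d$.

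For $y\in\eta\mathbb B$, inequality (10) implies
$$\int_0^1\min\{t,1-t\}\,e^\top\nabla^2f(y+te)\,e\,dt=f(y)+f(y+e)-2f(y+\tfrac12e)\le4\eta C_1 .$$
The average of the left-hand side over $y\in\eta\mathbb B$ is at least $\kappa/8-E/\operatorname{vol}(\eta\mathbb B)$. Fix $\eta\le c_1/4$ with $4\eta C_1\le\kappa/16$. Then $E\ge\kappa\operatorname{vol}(\eta\mathbb B)/16$. $\square$

*Proof of Theorem 3.* Since $m\ge2$, we may replace $r$ by $\min\{r,\epsilon\}$ and so assume $r\le\epsilon$. Apply the preceding construction with $\delta=\eta r$. Then $F=h*\phi_{\eta r}$, where $h=\sum_uw_uh_{\mathbb Q_u}$. By Lemma 1, $h$ agrees with a linear function on each vertex cone. As the cone has interior points and $h$ is convex, this linear function is a global minorant of $h$.

Call a point $x$ with $1\le\|x\|\le2$ *bad* if some vertex cone contains a segment $[x,x+re]$ with $\|e\|=1$ and $e\perp x$. The bad points form a closed set. At a bad point, subtract the corresponding linear function from $h$ and apply Lemma 7 with $T=\Gamma(x)$. Since $\Gamma$ is Lipschitz near the shell $1\le\|x\|\le2$, for small $r$ we get
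$$\int_{x+4r\mathbb B}\|\nabla^2F-\Gamma\|\,dz\ge\frac{c_0}2r^d .$$
Integrate over the bad points and use Fubini's theorem. Their volume is at most $C\int_{3\mathbb B}\|\nabla^2F-\Gamma\|\,dz$, which tends to zero by Proposition 1.

Now let $x$ be a point of the shell that is not bad, and take a vertex cone containing it. Suppose that the cone contained a vector at angle more than $r$ from $x$. As the cone has interior points, this vector could be chosen not parallel to $x$. The planar sector spanned by the two vectors would contain some $[x,x+re]$ with $e\perp x$, since $\arctan(r/\|x\|)\le r$. This is a contradiction, so the cone has angular diameter at most $2r$.

Such cones therefore cover all but $o(1)$ of the shell, and hence all but $o(1)$ of the sphere. $\square$

### 5.4 Proof of Theorem 1(b)

First let $d\ge3$, and suppose that no constant $c_d$ works. Then for every $j$ there are $\epsilon_j\le1/j$ and a template $\mathbb P_j$ such that:

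- the class of $\mathbb P_j$ approximates segments with accuracy $\epsilon_j$;
- either $\dim\mathbb P_j<d$, or one of its face numbers in dimensions $0,\dots,d-1$ is less than $j^{-1}\epsilon_j^{-m^2}$.

Put $r_j=j^{1/(2m)}\epsilon_j^m$, so that $r_j\to0$. By Theorem 3, vertex cones of angular diameter at most $2r_j$ cover half of the sphere for large $j$. These cones contain no line, so $\dim\mathbb P_j=d$.

A maximal subset of the covered region with angular separation $5r_j$ has at least
$$c\,r_j^{-m}=c\,j^{-1/2}\epsilon_j^{-m^2}$$
points. Choose a small vertex cone through each of them. Any two of the chosen cones meet only at the origin. No proper face of $\mathbb P_j$ contains two of the corresponding vertices, since its nonzero normal cone would lie in both vertex cones.

On the other hand, each vertex lies in a face of every dimension $0,\dots,d-1$. All these face numbers are therefore at least $c\,j^{-1/2}\epsilon_j^{-m^2}$. This is a contradiction for large $j$.

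Now let $d=2$ and $\epsilon\le1/8$. Suppose that unit vectors $p,p'$ lie in one vertex cone and form an angle $2\psi<\pi$. Choose a unit vector $u\perp p+p'$ and a member $\mathbb Q$ of the class with $d_{\rm H}(\mathbb Q,[-u,u])\le2\epsilon$. Lemma 1 gives
$$2\sin\psi-4\epsilon\le h_{\mathbb Q}(p)+h_{\mathbb Q}(p')=h_{\mathbb Q}(p+p')\le4\epsilon .$$
Every vertex cone thus has angle at most $2\arcsin(4\epsilon)\le4\pi\epsilon$. The template is a polygon with at least $1/(2\epsilon)$ vertices and equally many edges. $\square$

## 6. Applications

### 6.1 Adversarial Convex Bodies

Section 4.5 of [12] asks about the worst-case relative error $\mathcal E(A,b)$ of a class, and about the sets that attain it. Let $\mathcal E_{\rm seg}(A,b)$ denote the worst-case relative error over segments only.

**Corollary 1.** *Let $n$ be sufficiently large in terms of $d$. Every template with at most $n$ rows satisfies*
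$$\mathcal E(A,b)\ge\mathcal E_{\rm seg}(A,b)\ge c\,n^{-1/(d-1)^2},$$
*and some template with at most $n$ rows satisfies $\mathcal E(A,\mathbf 1)\le C\,n^{-1/(d-1)^2}$.*

*Proof.* Apply Theorem 1(b) with $\epsilon=(c_d/2n)^{1/(d-1)^2}$ and Theorem 1(a) with $\epsilon=(C_d/n)^{1/(d-1)^2}$. $\square$

For templates of optimal order, a segment is thus adversarial up to a factor depending only on $d$.

### 6.2 Robust Control Invariant Sets

Consider the system
$$x^+=\Phi x+\Psi u+w,\qquad x\in\mathbb X,\quad u\in\mathbb U,\quad w\in\mathbb V,$$
where $\Phi$ has operator norm at most $1$ and $\operatorname{diam}(\mathbb X)\le3$. A set $\mathbb Q\subseteq\mathbb X$ is robustly control invariant if every $x\in\mathbb Q$ admits $u\in\mathbb U$ with $\Phi x+\Psi u+\mathbb V\subseteq\mathbb Q$.

We say that the system has *margin $\mu$* if there is $\mathbb Y\in\mathfrak C^d$ with $\mathbb Y+\mu\mathbb B\subseteq\mathbb X$ such that every $y\in\mathbb Y$ admits $u\in\mathbb U$ with
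$$\Phi y+\Psi u+\mathbb V+\mu\mathbb B\subseteq\mathbb Y .$$

**Corollary 2.** *Consider templates whose class contains a robustly control invariant subset of $\mathbb X$ for every such system with margin $\mu$. As $\mu\to0$, their smallest possible number of facets is of order $\mu^{-(d-1)^2}$. The same holds for vertices.*

*Proof.* Theorem 1(a) with $\epsilon=\mu/3$ gives a member $\mathbb Q$ of the class with $\mathbb Y\subseteq\mathbb Q\subseteq\mathbb Y+\mu\mathbb B\subseteq\mathbb X$. For $x\in\mathbb Q$, use the control associated with a point $y\in\mathbb Y$ at distance at most $\mu$. All successors of $x$ then lie in $\mathbb Y\subseteq\mathbb Q$.

For the lower bound, take $\Phi=0$, $\Psi=0$, $\mathbb V=[-e,e]$ with $\|e\|=1$, and $\mathbb X=\mathbb V+2\mu\mathbb B$. For $\mu\le1/4$, this system is of the required form, and $\mathbb Y=\mathbb V+\mu\mathbb B$ shows that it has margin $\mu$. Every nonempty invariant set lies between $\mathbb V$ and $\mathbb X$. The class therefore approximates segments with accuracy $\mu$, and Theorem 1(b) applies. $\square$

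## 7. Conclusion

In every fixed dimension $d\ge2$, the smallest universal Minkowski classes of configuration-constrained polytopes have templates of size $\Theta(\epsilon^{-(d-1)^2})$. An explicit zonotope attains this order, without any enumeration of configuration cones. For $d\ge3$, fixing the incidences is polynomially more expensive than fixing only the facet normals, and this cost is already forced by line segments. The dependence of the optimal constants on $d$ and the exact adversarial bodies of a given template remain to be determined.
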